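# Overlap and Slack Determine Waiting Times in Online Allocation of Scarce Resources, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules for allocating scarce resources such as housing are often learned offline and then run through waitlists. We determine which rules can be run with short waits when individuals and $m$ resource types arrive as Poisson processes and nobody abandons. Delay is measured by each resource's mean backlog of waiting individuals and idle units, plus one. The answer is a second-moment version of the capacity constraint, with one inequality for each set of resources. Up to a factor 30 in backlog, it is necessary for every mechanism, even a clairvoyant one. Up to a factor $O(\log^3 2m)$, it is sufficient for an explicit online policy that reproduces the rule exactly in the long run. A factor of order $\log m$ cannot be avoided. Nothing is assumed about the covariate distribution. Consequently, the frontier between welfare, linear fairness constraints and total backlog is a static convex program, up to a factor $O(\log^{3/2}2m)$ in backlog. Given outcome estimates of known accuracy, we also learn such a policy with finite-sample guarantees.

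## 1. Introduction

A housing agency must decide who receives which scarce resource while both people and vacancies turn up at random. Tang et al. (2023) split this task in two. From administrative records, they learn a rule $\pi$ that maps covariates to treatment probabilities and maximizes the mean outcome under capacity and fairness constraints. They then run the rule through one first-come first-served queue per resource. Their optimality theorem concerns outcomes. Their reason for allocating online, that neither people nor vacant units should wait long, is examined mainly by simulation.

This leaves open the question on which the approach depends: which rules can be carried out with short waits, by any means? The capacity constraint, that the mean probability of treatment $t$ is at most its supply rate $b^t$, does not say. One might expect the answer to require a control problem whose state space grows exponentially with the number of resources.

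We show that a static condition is enough. For a set $S$ of resources, let $\pi^S(x)$ be the probability that an individual with covariates $x$ receives one of them. Let $b(S)$ be their supply rate and $\ell(S)$ the total backlog allowed for them. Up to polylogarithmic factors in $\ell$, a rule that respects capacity can be carried out exactly when

$$\mathbb E\big[\pi^S(X)^2\big]\le b(S)\Big(1-\frac1{\ell(S)}\Big)\qquad\text{for every nonempty } S. \tag{1}$$

### 1.1. Contributions of the Paper

- **Characterization.** In the Poisson model of Section 2, condition (1) describes the whole region of achievable backlog vectors, for every rule (Theorem 1). The gap between necessity and sufficiency is $O(\log^3 2m)$. It is $O(\log^{3/2}2m)$ when the backlog targets are within a factor polynomial in $m$ of each other, and it can be as large as $\Omega(\log m)$ (Proposition 1).
- **Short waits force overlap.** A system that uses all its supply and keeps waits short must sometimes treat identical individuals differently (Corollary 1). In particular, when a capacity binds, no mechanism carries out the full-information dual-price rule of Tang et al. with finite mean backlog.
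- **The optimal fair policy under a backlog budget.** Condition (1) is jointly convex in $(\pi,\ell)$. This yields an online policy that matches the welfare of any fair clairvoyant mechanism, with $O(\log^{3/2}2m)$ times its total backlog (Theorem 2). Given outcome estimates with a known error bound and polynomially many covariate samples, the guarantee holds out of sample up to estimation error (Theorem 3).

### 1.2. Related Works

**Data-Driven Allocation.** Haghi et al. (2026) train smoothed dual-price rules and compare their waits in simulation. Wilder and Welle (2025) and Lee et al. (2026) randomize allocation in order to learn treatment effects. In our setting, randomization is forced by delay alone. Asking which average allocations can be implemented is in the spirit of Border (1991).

**Reward and Delay in Queues.** Berry and Gallager (2002), Huang and Neely (2011) and Varma et al. (2023) derive asymptotic trade-offs between reward and delay for a fixed system under curvature or polyhedral conditions. Shi et al. (2019) bound backlog through the slack in Hall's condition. Theorem 1 is two-sided on every instance and at every backlog level, and its factor does not depend on curvature, slack or arrival rates.

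**Graphical Balanced Allocation.** The closest mathematical work is by Bansal and Feldheim (2022). They use flows to bias two-choice decisions on a $d$-regular, $k$-edge-connected graph with $n$ vertices. Okechukwu (2026) improves their load gap to $O((d/k)\log^3 n\log\log n)$, treats degree-proportional capacities, and shows that a cut benchmark can be off by a logarithm for unequal capacities. These works control the maximum imbalance, which is a stronger criterion than our means. We allow arbitrary weights and an arbitrary target at each vertex, and the answer then depends on all cuts rather than the minimum one.

**Techniques.** Our policy uses linear-quadratic control, with the gain lowered near saturation as in Megretski (1996). The main estimate adapts two ideas from the localization of electrical flows: vertex elimination (Schild et al. 2018) and entropy dissipation (Gurel-Gurevich et al. 2026).

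### 1.3. Organization and Notation

Section 2 gives the model, Section 3 the characterization and the policy, and Section 4 the results on fairness and learning. Proofs are in the appendix.

*Notation.* The letters $c,C$ denote positive universal constants that may change between lines. For a vector $v$, $v(S)$ is the sum of its entries in $S$.

## 2. Problem Statement, Problem Formulation, and Assumptions

The resource types are $\mathcal R=\{1,\dots,m\}$. The treatments are $\mathcal T=\{0\}\cup\mathcal R$, where $0$ means no resource. The following assumption holds throughout.

**Assumption 1.** Individuals arrive as a Poisson process of rate one, at times $s_k$, with i.i.d. covariates $X_k\in\mathbb R^d$. Units of type $t$ arrive as independent Poisson processes of rate $b^t>0$. The system starts empty, and neither individuals nor units abandon.

A *rule* is a measurable map $\pi$ from covariates to probability vectors on $\mathcal T$. We write $\pi^S=\sum_{t\in S}\pi^t$.

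A *mechanism* is any random partial matching of individuals to units. It may depend on all arrivals and covariates, including future ones. Priority lists, batch matching and hindsight optimization are all mechanisms. Let $A_k\in\mathcal T$ be the treatment of individual $k$. The *backlog* $N^t(s)$ is the number of matched pairs of type $t$ of which exactly one member has arrived by time $s$. It counts both waiting individuals and idle units.

**Definition 1.** A mechanism *achieves* $(\pi,\ell)$, where $\ell\in[1,\infty)^m$, if the following hold along some sequence of horizons $H\to\infty$.

(a) For every bounded measurable $\varphi$ and every $t\in\mathcal T$,
$$\frac1H\,\mathbb E\sum_{k:s_k\le H}\varphi(X_k)\mathbb 1[A_k=t]\to\mathbb E[\varphi(X)\pi^t(X)].$$

(b) For every $t\in\mathcal R$, $\ 1+\limsup\frac1H\,\mathbb E\int_0^HN^t(s)\,ds\le\ell^t$.

By weak compactness, every mechanism with bounded average backlog achieves some pair. The ratio $\ell^t/b^t$ is the time that supply needs to clear the backlog and serve one more person.

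An *online queuing policy* decides irrevocably, at each individual's arrival, whether to place them in one of $m$ first-come first-served queues. It may release units unused.

## 3. Overlap Queuing Policy: Characterization and Online Implementation

### 3.1. The Characterization

For nonempty $S\subseteq\mathcal R$, define

$$\kappa(S)=b(S)-\mathbb E[(\pi^S)^2]=\underbrace{\mathbb E[\pi^S(1-\pi^S)]}_{\text{overlap}}+\underbrace{b(S)-\mathbb E[\pi^S]}_{\text{slack}}.$$

Call $(\pi,\ell)$ *admissible* if $\mathbb E\pi^t\le b^t$ for all $t\in\mathcal R$ and (1) holds, that is, $\ell(S)\kappa(S)\ge b(S)$ for all $S$.

**Theorem 1.** *Let $\pi$ be a rule, let $\ell\in[1,\infty)^m$, and put $M=2\ell(\mathcal R)/\min_t\ell^t$.*

*(i) If some mechanism achieves $(\pi,\ell)$, then $(\pi,30\ell)$ is admissible.*

*(ii) If $(\pi,\ell)$ is admissible, then an online queuing policy achieves $(\pi,K\ell)$, where*
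$$K=C\sqrt{\log 2m}\;\min\{\log^{5/2}2m,\ \log M\}.$$

Part (i) has an immediate consequence.

**Corollary 1.** *If a mechanism achieves $(\pi,\ell)$ and $\mathbb E\pi^S=b(S)$, then $\mathbb E[\pi^S(1-\pi^S)]\ge b(S)/(30\ell(S))$. A deterministic rule that exhausts some resource cannot be achieved with any finite $\ell$.*

The full-information rule of Tang et al. is deterministic and exhausts every resource with a positive dual price. In their implementation, the net queue for such a resource is a symmetric random walk. Mean waits therefore grow like the square root of time, and the plateau reported in their simulations cannot persist for that rule. Corollary 1 shows that no other implementation keeps the backlog bounded either.

There is also a statistical reading. For $m=1$ and binding capacity, the least achievable $\ell^1/b^1$ is within constant factors of $1/\mathbb E[\pi^1(1-\pi^1)]$. This is the asymptotic variance of Robinson's (1988) estimator of a constant treatment effect, from i.i.d. records with propensity $\pi^1$ and unit noise variance.

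**Example 1.** Let $m=1$ and $b^1=1/2$, with the treatment effect uniform on $[0,1]$. Replace the threshold at $1/2$ by a centered linear ramp of width $3/\ell$, where $\ell\ge3$. This is admissible and loses welfare $3/(8\ell^2)$. A deterministic rule must obtain admissibility from slack, and loses at least $1/(4\ell)$.

The factor $K$ cannot be a constant.

**Proposition 1.** *For all large $m$ there is an instance with an admissible pair $(\pi,2\cdot\mathbf 1)$ such that every mechanism achieving $(\pi,\ell)$ has $\ell(\mathcal R)\ge c\,m\log m$.*

### 3.2. The Policy

Fix an admissible $(\pi,\ell)$ and let $d^t=b^t-\mathbb E\pi^t$. The *overlap graph* has vertex set $\mathcal T$ and weights

$$w_{tu}=\mathbb E[\pi^t\pi^u],\qquad w_{t0}=\mathbb E[\pi^t\pi^0]+d^t\qquad(t\ne u\text{ in }\mathcal R).$$

Let $\mathcal E$ be the set of edges of positive weight, so $|\mathcal E|\le m^2$. The edges leaving $S$ have total weight $\kappa(S)>0$, so the graph is connected. We extend every $\phi\in\mathbb R^m$ by $\phi_0=0$, and write $\nabla_e\phi=\phi_t-\phi_u$ for $e=(t,u)$.

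Consider weights $(\alpha,\gamma)$ satisfying

$$\alpha_e\ge1/|\mathcal E|,\quad\sum_{e\in\mathcal E}\alpha_e\le2,\qquad\gamma_t\ge1/m,\quad\sum_{t\in\mathcal R}\gamma_t\le2. \tag{2}$$

For such weights define

$$g_e=\frac{w_e^2}{\alpha_e},\quad\nu_t=\frac{(\ell^t)^2}{\gamma_t},\quad L=\sum_eg_e\nabla_e^\top\nabla_e,\quad V=\operatorname{diag}(\nu),\quad B=\operatorname{diag}(b).$$

The positive definite solution of $PLP=V^{-1}$ is

$$P=V^{-1/2}\big(V^{-1/2}LV^{-1/2}\big)^{-1/2}V^{-1/2}.$$

Choose $(\alpha,\gamma)$ to maximize $\operatorname{tr}(BP)$ subject to (2), and call the maximum $\Psi$. Set $p=2\log_2(2m)$ and $\eta=1/(8p\Psi)$.

**Definition 2 (Overlap queuing policy).** Queue $t$ holds individuals and *tickets*. Let $Q^t$ be the number that have joined it minus the number of type-$t$ units that have arrived. Maintain a smoothed copy $Z$ of $Q$, prices $y$, a gain $\theta$ and tilts $\sigma$:

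$$y=\eta PZ,\qquad\frac1\theta=\max\Big\{1,\ \max_e\frac{g_e}{w_e}|\nabla_ey|\Big\},\qquad\sigma_{tu}=\theta\,\frac{g_{tu}}{w_{tu}}(y_t-y_u),$$

$$\dot Z=\theta\big(B(Q-Z)/p-Ly\big),\qquad Z(0)=0.$$

Put $\sigma_{tu}=0$ off $\mathcal E$. The policy acts as follows.

1. When an individual with covariates $x$ arrives, draw $t$ and $u$ independently from $\pi(x)$. Assign $t$ with probability $(1-\sigma_{tu})/2$, and $u$ otherwise. The individual joins the assigned queue unless the assignment is $0$.
2. Add tickets to queue $t$ at rate $d^t(1-\sigma_{t0})$.
3. Match units to their queue in order of arrival, holding them while it is empty. A unit matched to a ticket is released.

The policy is well defined because $|\sigma|\le1$ and the differential equation is locally Lipschitz with linear growth. It satisfies $N^t\le|Q^t|$. We analyze it under misspecification, which is needed for learning.

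**Proposition 2.** *Run the policy when covariates have expectation operator $\mathbb E'$ and the supply rates are $b'$. Suppose that*
$$\epsilon:=\sum_{t,u\in\mathcal T}\big|\mathbb E'[\pi^t\pi^u]-\mathbb E[\pi^t\pi^u]\big|+\|b'-b\|_1\le\frac{b_{\min}}{100\,m^3\ell_{\max}^2}.$$
*Then, for all $H>0$ and all $t\in\mathcal R$,*
$$1+\frac1H\,\mathbb E'\!\int_0^H|Q^t|\,ds\le C\sqrt p\,(1+\Psi)\,\ell^t.$$
*Every limit rule $\tilde\pi$ in the sense of Definition 1(a) satisfies $\mathbb E'\|\tilde\pi(X)-\pi(X)\|_1\le5m\epsilon$.*

**Proposition 3.** *For every admissible pair, $\Psi\le C\min\{\log^{5/2}2m,\ \log M\}$.*

These two propositions, with $\epsilon=0$, give Theorem 1(ii). Proposition 3 is the central estimate. The diagonal entries of $P$ are effective resistances in a network indexed by resources and time, and (1) acts as a planar isoperimetric inequality for that network. As in the plane, resistances grow only logarithmically.

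The guarantee also holds within every subgroup. The policy at most doubles an assignment probability, and a person who joins queue $t$ waits $(Q^t+1)^+/b^t$ on average. So when $\epsilon=0$, the recipients of $t$ in any covariate class that receives $t$ at a positive rate have mean wait at most $2K\ell^t/b^t$.

## 4. Fairness and Learning Extensions

### 4.1. The Welfare, Fairness and Delay Frontier

For $j=0,\dots,J$, let $F_j(\pi)=\mathbb E\sum_t\pi^t(X)f_j^t(X)$, where $|f_j^t|\le1$. Here $f_0^t$ is the conditional mean outcome under treatment $t$. We assume that mechanisms do not observe potential outcomes, so $F_0$ is long-run welfare. After scaling, constraints $F_j\le0$ for $j\ge1$ cover the allocation parity, outcome parity and minority priority constraints of Tang et al.

Let $z^{\rm all}(D)$ be the supremum of $F_0(\pi)$ over fair rules $\pi$ that some mechanism achieves with $\ell(\mathcal R)\le D$. Define $z^{\rm on}(D)$ in the same way for online queuing policies. Consider the convex program

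$$\begin{aligned}z(D)=\sup_{\pi,\ \ell\ge\mathbf 1}\ &F_0(\pi)\\ \text{s.t. }\ &F_j(\pi)\le0\ \ \forall j\ge1,\qquad\mathbb E\pi^t\le b^t\ \ \forall t\in\mathcal R,\qquad\ell(\mathcal R)\le D,\\ &\mathbb E[(\pi^S)^2]+b(S)/\ell(S)\le b(S)\quad\forall\,\emptyset\ne S\subseteq\mathcal R.\end{aligned}\tag{$\mathcal P_D$}$$

**Theorem 2.** *For every $D\ge m$,*
$$z^{\rm all}(D)\le z(30D)\le z^{\rm on}\big(CD\log^{3/2}2m\big).$$

The approximation is entirely in backlog, with no loss in welfare or fairness. The program has $2^m-1$ cut constraints, which is seven for the three housing types in Los Angeles. We do not claim a running time polynomial in $m$.

### 4.2. Learning from Data

Suppose that one part of the historical data yields estimates $\hat f_j^t$ with values in $[-1,1]$, together with a known bound
$$\max_j\mathbb E\max_t|\hat f_j^t(X)-f_j^t(X)|\le\epsilon_0.$$
Causal identification assumptions enter only through this bound. An independent part of the data supplies $n$ i.i.d. covariate vectors. The rates $b$ are known. For $\beta\in(0,1)$, put

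$$\epsilon_n=C\sqrt{\frac{(m^2+J)\log\big(2nm(J+1)\big)+\log(1/\beta)}n}.$$

**Theorem 3.** *Suppose that $(\mathcal P_{30D})$ is feasible and $\epsilon_n\le c\,b_{\min}/(m^4D^2)$. One can construct from the data an online queuing policy with the following properties, with probability at least $1-\beta$. Its mean total backlog is at most $CD\log^{3/2}2m$ over every horizon. Each of its limit rules $\tilde\pi$ satisfies*
$$F_0(\tilde\pi)\ge z^{\rm all}(D)-2\epsilon_0-20m^2\epsilon_n,\qquad F_j(\tilde\pi)\le2\epsilon_0+20m^2\epsilon_n\quad(j\ge1).$$

We have not optimized constants. The exact power of $\log m$ in Theorem 1 remains open.

# Online Appendix

## EC.1. Proofs of the Lower Bounds

In this section, $\langle\cdot\rangle$ denotes the expectation of a quantity attached to the window $(s,s+\tau]$, averaged over $s\in[0,H-\tau]$. We take the upper limit along the horizons of Definition 1, with $\tau$ fixed.

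**Proof of Theorem 1(i).** Fix $S$ and let $q=\mathbb E\pi^S$. In a window, define:

- $R$, the number of arriving units with types in $S$;
- $U$, the number of those units that are ever matched;
- $A$, the number of arriving individuals with $A_k\in S$;
- $\Lambda=\sum\pi^S(X_k)$, summed over arriving individuals.

The quantity $(A-U)^+$ is at most the number of idle units at the start of the window plus the number of waiting individuals at its end. Hence $\langle(A-U)^+\rangle\le\ell(S)-1$. Since $A-R\le(A-U)^+$, we get $\tau(q-b(S))\le\ell(S)$ for every $\tau$. Thus $q\le b(S)$, which gives the capacity constraints.

Since $U\le R$,
$$|R-\Lambda|\le(R-U)+|U-A|+|A-\Lambda|=(R-A)+2(A-U)^++|A-\Lambda|.$$
We also have
$$|\mathbb 1[A_k\in S]-\pi^S|=\mathbb 1[A_k\in S](1-\pi^S)+\mathbb 1[A_k\notin S]\pi^S,$$
so Definition 1(a) gives $\langle|A-\Lambda|\rangle\le2\tau\,\mathbb E[\pi^S(1-\pi^S)]$.

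The variables $\Lambda$ and $R$ are independent. By Jensen's inequality,
$$\mathbb E|R-\Lambda|\ge\mathbb E|R-\tau q|\ge\mathbb E|R-\tau b(S)|-\tau(b(S)-q).$$
Combining these bounds,
$$\mathbb E|R-\tau b(S)|\le2(\ell(S)-1)+2\tau\kappa(S).$$

Take $\tau=k/b(S)$ with $k$ a positive integer. The left side is the mean absolute deviation of a Poisson variable of mean $k$. It equals $2e^{-k}k^{k+1}/k!\ge2\sqrt k/e$. With $\rho=\kappa(S)/b(S)\in[0,1]$, we obtain
$$\ell(S)-1\ge\sqrt k/e-k\rho\qquad\text{for all }k.$$
This forces $\rho>0$. The choice $k=\lceil1/(2e\rho)^2\rceil$ gives $\ell(S)\ge1/(4e^2\rho)\ge1/(30\rho)$. ∎

**Proof of Proposition 1.** Put $n=m+1$. Let $X$ be uniform on $\{0,\dots,m\}$ and let $b^t=1/n$. Let $\pi(x)$ be uniform on $\{x,\ x+1\bmod n\}$. The overlap graph is a cycle with weights $1/(4n)$, so $(\pi,2\cdot\mathbf 1)$ is admissible. Suppose that a mechanism achieves $(\pi,\ell)$, and let $D=\ell(\mathcal R)$.

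Add an independent stream of dummy units of type $0$, at rate $1/n$. Map an individual or unit with label $i$ and arrival time $s+v\tau$ to the point $((i+\xi)/n,\,v)$, where $\xi$ is a fresh uniform variable on $[0,1]$. Each window gives two independent Poisson processes of intensity $\tau$ on the unit square.

Ajtai et al. (1984) show that the cheapest perfect matching between two independent uniform $k$-point samples of the square has expected length at least $c\sqrt{k\log k}$. Our two counts differ by $O(\sqrt\tau)$ in expectation, and each surplus point changes the optimum by at most $\sqrt2$. So, for large $\tau$, any matching that saturates the smaller side has expected length at least $c\sqrt{\tau\log\tau}$.

Keep the mechanism's pairs that lie inside the window and have $A_k\in\{X_k,X_k+1\}$. On average, their total horizontal length is at most $2\tau/n$ and their total vertical length is at most $D$. On average, at most $2D+\tau/n$ individuals remain, namely those matched outside the window and those left untreated. Completing the matching arbitrarily gives average length at most $4(D+\tau/n)$. With $\tau=nD$, we obtain $8D\ge c\sqrt{nD\log n}$. ∎

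## EC.2. Proof of Proposition 3

Write $\bar\phi_e$ for the mean of $\phi$ over the two ends of $e$. For $\phi\ge0$ and $\delta>0$, let
$$I_\delta(\phi)=\sum_{e=(t,u)}g_e(\phi_t-\phi_u)\log\frac{\phi_t+\delta}{\phi_u+\delta}.$$

**Lemma EC.1.** *For $\phi\in\mathbb R^m$:*

*(a) $\phi^\top B\phi\le2\big(\sum_t\ell^t|\phi_t|\big)\big(\sum_ew_e|\nabla_e\phi|\big)$.*

*(b) $\sum_eg_e|\nabla_e\phi|\le m\|L\phi\|_1$.*

*(c) If $\phi\ge0$ and $\mathcal E'\subseteq\mathcal E$, then $\big(\sum_{\mathcal E'}w_e|\nabla_e\phi|\big)^2\le I_\delta(\phi)\sum_{\mathcal E'}\alpha_e(\bar\phi_e+\delta)$.*

*Proof.* (a) Let $S_z=\{|\phi|>z\}$. By admissibility,
$$\phi^\top B\phi=\int_0^\infty2z\,b(S_z)\,dz\le\int_0^\infty2z\,\ell(S_z)\kappa(S_z)\,dz.$$
Now use $z\ell(S_z)\le\sum_t\ell^t|\phi_t|$ and $\int\kappa(S_z)\,dz\le\sum_ew_e|\nabla_e\phi|$.

(b) The values of $\phi$ on $\mathcal T$ define at most $m$ level cuts, and each edge with $\nabla_e\phi\ne0$ crosses at least one. Summing $L\phi$ over the side of a cut that excludes $0$ gives $\pm\sum g_e|\nabla_e\phi|$ over that cut.

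(c) Use $w_e^2=\alpha_eg_e$, Cauchy–Schwarz, and the fact that the logarithmic mean is at most the arithmetic mean. ∎

### Step 1: $\Psi\le C\log M$

Replacing $(\ell,w)$ by $(a\ell,w/a)$ preserves $P$ and Lemma EC.1. So assume $\min_t\ell^t=1$. Then $\nu_t\ge1/2$, $\ m\le M/2$ and $\nu(\mathcal R)\le M^3/8$. Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$.

Let $T_\tau=e^{-\tau V^{-1}L}$. Let $k_{\tau,x}$ be column $x$ of the symmetric nonnegative matrix $T_\tau V^{-1}$. By diagonalization,
$$P\preceq\int_0^\infty\tau^{-1/2}\,T_{2\tau}V^{-1}\,d\tau,\qquad T_{2\tau}V^{-1}=\sum_x\nu_xk_{\tau,x}k_{\tau,x}^\top.$$
Put $a_\tau(x)=\ell^\top k_{\tau,x}=(T_\tau V^{-1}\ell)_x$. Lemma EC.1(a) gives
$$\Psi\le2\int_0^\infty\tau^{-1/2}\sum_x\nu_xa_\tau(x)\sum_ew_e|\nabla_ek_{\tau,x}|\,d\tau. \tag{3}$$

Let $\delta=1/\nu(\mathcal R)$. We use three facts.

First, Stein's maximal theorem (Stein 1970, Chapter III) states that $\|\sup_\tau|T_\tau\phi|\|_\nu\le C\|\phi\|_\nu$ for a symmetric Markov semigroup. It applies here because deleting the edges at $0$ gives such a semigroup, which dominates ours entrywise. Since $\|V^{-1}\ell\|_\nu^2=\sum_t\gamma_t\le2$, the function $a^*=\sup_\tau a_\tau$ has $\|a^*\|_\nu\le C$.

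Second, let $\Phi(z)=\int_0^z\log(1+v/\delta)\,dv$. Then $\frac d{d\tau}\sum_t\nu_t\Phi(k_{\tau,x}(t))=-I_\delta(k_{\tau,x})$. Therefore
$$\int_0^\infty I_\delta(k_{\tau,x})\,d\tau\le\nu_x\Phi(1/\nu_x)\le\log\big(1+\nu(\mathcal R)/\nu_x\big)\le3\log M.$$

Third, $T_\tau\mathbf 1\le\mathbf 1$, so $\sum_x\nu_x\big((\bar k_{\tau,x})_e+\delta\big)\le2$ for every edge $e$.

Call $e$ *active* at $\tau$ if $M^{-2}\le\tau g_e\le M^7$. By Lemma EC.1(c) and Cauchy–Schwarz in $(\tau,x)$, the active edges contribute to the integral in (3) at most
$$\Big(\sum_x\nu_xa^*(x)^2\int I_\delta(k_{\tau,x})\,d\tau\Big)^{1/2}\Big(\int2\sum_{e\text{ active}}\alpha_e\,\frac{d\tau}\tau\Big)^{1/2}\le C\log M.$$

For the inactive part, choose signs to write $\sum_x\nu_xa_\tau(x)|\nabla_ek_{\tau,x}|=\nabla_eT_\tau\psi$, where $|\psi|=a_\tau$ and so $\|\psi\|_\nu\le\sqrt2$. This quantity is at most $2\|\psi\|_\nu\le3$. By Lemma EC.1(b), it is also at most
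$$\frac{m\sqrt{\nu(\mathcal R)}}{g_e}\,\|V^{-1}LT_\tau\psi\|_\nu\le\frac{M^{5/2}}{g_e\tau}.$$
Use the first bound when $\tau g_e<M^{-2}$ and the second when $\tau g_e>M^7$. Edge $e$ then contributes at most $8\sqrt{\alpha_e}/M$. Since $\sum_e\sqrt{\alpha_e}\le\sqrt2\,m\le M$, Step 1 follows.

### Step 2: $\Psi\le C\log^{5/2}2m$

By diagonalization, $P\preceq\int_0^\infty(L+\omega^2V)^{-1}d\omega$. For $U\subseteq\mathcal R$, let $G_U(\omega)$ be the inverse of the principal submatrix of $L+\omega^2V$ on $U$, padded with zeros. We grow $U$ from $\emptyset$ to $\mathcal R$, one vertex at a time.

Fix $u\notin U$. Let $h=h^\omega$ minimize $h^\top(L+\omega^2V)h$ subject to $h_u=1$ and $h=0$ off $U\cup\{u\}$. Let $\chi=\chi(\omega)$ be the minimum. The Schur complement formula gives $G_{U\cup\{u\}}-G_U=hh^\top/\chi$.

By the maximum principle, $0\le h^\omega\le h^0$, and the functions $h^0$ for the different $u\notin U$ sum to at most $1$. Put $\delta=1/m$ and
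$$\gamma^{(u)}=\sum_t\gamma_t(h^0_t+\delta),\qquad\alpha^{(u)}=\sum_e\alpha_e(\bar h^0_e+\delta).$$
Each of these sums to at most $4$ over $u\notin U$. We will show that
$$\int_0^\infty\frac{h^\top Bh}\chi\,d\omega\le C\log^{3/2}(2m)\sqrt{\gamma^{(u)}\alpha^{(u)}}+\frac Cm. \tag{4}$$
When $k$ vertices remain, one of them has $\sqrt{\gamma^{(u)}\alpha^{(u)}}\le4/k$. Adding that vertex each time and summing over $k$ proves Step 2.

*Level sets.* For $z\in(0,1)$, sum the entries of $(L+\omega^2V)h$ over $\{h>z\}$. This gives
$$j(z):=\sum_{e\text{ leaving }\{h>z\}}g_e|\nabla_eh|=\chi-\omega^2\sum_{t:\,h_t>z}\nu_th_t. \tag{5}$$
Let $\rho=\omega^2h^\top Vh/\chi\in[0,1]$. The function $j$ is nondecreasing, and its integral is $h^\top Lh=(1-\rho)\chi$. By Chebyshev's integral inequality,
$$I_\delta(h)=\int_0^1\frac{j(z)}{z+\delta}\,dz\le(1-\rho)\chi\log(1+m). \tag{6}$$

*Scales.* Put $\lambda=\log\omega$ and
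$$q_t=\omega\sqrt{\nu_t/\chi},\qquad q_e=\sqrt{g_e/\chi},\qquad x_t=q_th_t,\qquad x_e=q_e|\nabla_eh|.$$
The envelope theorem gives $d\log\chi/d\lambda=2\rho$. Hence
$$\frac{d\log q_t}{d\lambda}=1-\rho,\qquad\frac{d\log q_e}{d\lambda}=-\rho. \tag{7}$$
By Lemma EC.1(a), the left side of (4) is at most $2\int\sum_{t,e}\sqrt{\gamma_t\alpha_e}\,x_tx_e\,d\lambda$. Call a vertex or edge *active* at $\lambda$ if its $q$ satisfies $|\log q|\le r:=5\log2m$.

*Inactive pairs.* From $h\le1$ and (5), we have $x_t\le\min(q_t,1/q_t)$ and $x_e\le\min(q_e,1/q_e)$. If $t$ or $e$ is inactive, it follows that
$$x_tx_e\le e^{-r/2}\,e^{-|\log(q_t/q_e)|/2}.$$
Here $\log(q_t/q_e)$ equals $\lambda$ plus a constant, so the integral over $\lambda$ is at most $4e^{-r/2}$. Since $\sum_{t,e}\sqrt{\gamma_t\alpha_e}\le2m^{3/2}$, these pairs contribute at most $C/m$.

*Active pairs.* Let $\tilde\rho=\sum_tx_t^2/(h_t^0+\delta)$. Let $\gamma^{\rm act}$ and $\alpha^{\rm act}$ be the sums defining $\gamma^{(u)}$ and $\alpha^{(u)}$, restricted to active terms. By Cauchy–Schwarz, Lemma EC.1(c) and (6),
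$$\Big(\sum_{t\text{ active}}\sqrt{\gamma_t}\,x_t\Big)^2\le\gamma^{\rm act}\tilde\rho,\qquad\Big(\sum_{e\text{ active}}\sqrt{\alpha_e}\,x_e\Big)^2\le\alpha^{\rm act}(1-\rho)\log(1+m).$$
Regrouping the factors, the active pairs contribute at most
$$2\sqrt{\log(1+m)}\,\Big(\int\gamma^{\rm act}(1-\rho)\,d\lambda\Big)^{1/2}\Big(\int\alpha^{\rm act}\tilde\rho\,d\lambda\Big)^{1/2}. \tag{8}$$
By (7), the first integral is at most $2r\gamma^{(u)}$.

For the second integral, we claim that for $0<z\le1/2$,
$$\int\sum_{t:\,h_t^0\le z}x_t^2\,d\lambda\le3z. \tag{9}$$
To see this, let $\hat V$ keep only the entries of $V$ on $\{h^0\le z\}$. Define $\hat h$ and $\hat\chi$ using $\hat V$ in place of $V$. Then $\hat h\ge h$, $\ \hat\chi(0)=\chi(0)\le\chi(\omega)$, and $d\hat\chi/d\omega=2\omega\,\hat h^\top\hat V\hat h$. The test function $(h^0-z)^+/(1-z)$ shows that
$$\hat\chi(\omega)\le\chi(0)/(1-z)^2\le(1+6z)\chi(0).$$
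Integrating $d\hat\chi/d\omega$ gives (9).

Finally, $\sum_tx_t^2=\rho$ and
$$\frac1{h_t^0+\delta}\le2+2\sum_{i=1}^{\lceil\log_2m\rceil}2^i\,\mathbb 1[h_t^0\le2^{-i}].$$
By (7) and (9), the integral of $\tilde\rho$ over the range where a given edge is active is at most $4r+6\lceil\log_2m\rceil$. So the second integral in (8) is at most $C\alpha^{(u)}\log2m$. This proves (4). ∎

## EC.3. Proof of Proposition 2

Let $\Sigma=\int_0^\infty e^{-\tau LP}Be^{-\tau PL}\,d\tau$. It satisfies $LP\Sigma+\Sigma PL=B$.

**Lemma EC.2.** *For every $t\in\mathcal R$ and $e\in\mathcal E$,*
$$\Sigma_{tt}/(\ell^t)^2\le\Psi/2,\qquad(g_e/w_e)^2\,\nabla_eP\Sigma P\nabla_e^\top\le\Psi/2.$$

*Proof.* Differentiating $PLP=V^{-1}$ gives
$$\operatorname{tr}(B\,dP)=\operatorname{tr}\big(\Sigma\,(dP\,LP+PL\,dP)\big)=\operatorname{tr}\big(\Sigma\,(d(V^{-1})-P\,dL\,P)\big).$$
So the two left sides are the partial derivatives of $\operatorname{tr}(BP)$ in $\gamma_t$ and $\alpha_e$. In particular, all partial derivatives are nonnegative.

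The trace is homogeneous of degree $1/2$ in $\alpha$, so its $\alpha$-gradient has inner product $\Psi/2$ with $\alpha$. The vector with all entries $1/|\mathcal E|$, plus $1$ in coordinate $e$, satisfies (2). First-order optimality against this vector bounds the $e$th partial derivative by $\Psi/2$. The argument for $\gamma$ is identical. ∎

Below, expectations and norms of random variables refer to the system in which the policy is run.

**Step 1: A linear system in a random clock.** The process $Q^t$ jumps down at rate $b'^t$. It jumps up at rate
$$\sum_{u\in\mathcal T}(1-\sigma_{tu})\mathbb E'[\pi^t\pi^u]+d^t(1-\sigma_{t0}).$$
Since $\sum_uw_{tu}\sigma_{tu}=\theta(Ly)_t$, we have
$$dQ=(-\theta Ly+\zeta)\,ds+d\mathcal M,\qquad\|\zeta\|_1\le2\epsilon.$$
The martingales $\mathcal M^t$ have unit jumps, no common jumps, and $d\langle\mathcal M^t\rangle\le4b^t\,ds$.

Let $Y=Q-Z$. Then
$$dY=-\theta\,(B/p)Y\,ds+\zeta\,ds+d\mathcal M,\qquad\dot Z=\theta\big((B/p)Y-\eta LPZ\big).$$
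This system is linear in the clock $\tau(s)=\int_0^s\theta\le s$.

For $a\in\mathbb R^m$, let $k_t$ be the convolution on $[0,\infty)$ of the functions $(a^\top e^{-\tau\eta LP})_t$ and $(b^t/p)e^{-\tau b^t/p}$. Set $k_t=0$ on negative arguments. Fix $H$. For every $\tau\ge0$, define $\tilde Z(\tau)$ by
$$a^\top\tilde Z(\tau)=\sum_t\int_0^Hk_t(\tau-\tau(s))\,(d\mathcal M^t+\zeta_t\,ds). \tag{10}$$
Define $\tilde Y^t(\tau)$ in the same way, with the single kernel $e^{-\tau b^t/p}$. By variation of constants, $(\tilde Y,\tilde Z)(\tau(s))=(Y,Z)(s)$ for $s\le H$.

Let $a_e=\eta(g_e/w_e)P\nabla_e^\top$ and $\Theta(\tau)=\max\{1,\max_e|a_e^\top\tilde Z(\tau)|\}$. Then $ds=\Theta\,d\tau$ on $[0,\tau(H)]$. Put $\mathcal K=\sup_\tau\|\Theta(\tau)\|_p$. It is finite because the kernels and the jump rates are bounded.

**Step 2: Kernel estimates.** Put $v=a^\top\Sigma a/\eta$. Young's inequality and Cauchy–Schwarz give
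$$\sum_tb^t\|k_t\|_2^2\le v,\qquad\|k_t\|_\infty^2\le v/(2p).$$
For fixed $\tau$, the integrand in (10) is predictable. Change variables and apply Minkowski's inequality. The martingale part $\mathcal N$ and the drift part $\mathcal D$ of (10) then satisfy
$$\|\langle\mathcal N\rangle\|_p\le4v\mathcal K,\qquad\|\mathcal D\|_p\le2\epsilon\mathcal K\sum_t\|k_t\|_1. \tag{11}$$

Let $\lambda_1$ be the least eigenvalue of $V^{-1}L$. Apply Lemma EC.1(a) and Cauchy–Schwarz to an eigenvector with $\phi^\top V\phi=1$. This gives
$$\frac{b_{\min}}{m\ell_{\max}^2}\le\phi^\top B\phi\le4\sqrt{\lambda_1}.$$
We have $LP=V^{1/2}(V^{-1/2}LV^{-1/2})^{1/2}V^{-1/2}$ and $\nu_t\ge1/2$. Hence $\|k_t\|_1\le\sqrt2\,|V^{1/2}a|/(\eta\sqrt{\lambda_1})$. The assumption on $\epsilon$ now gives
$$\|\mathcal D\|_p\le\frac{\mathcal K\,|V^{1/2}a|}{8m\eta}. \tag{12}$$

**Step 3: The clock rarely slows down.** Take $a=a_e$. By Lemma EC.2, $v\le\eta\Psi/2=1/(16p)$. So the jumps of $\mathcal N$ are at most $1/p$.

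Since $e^z-1-z\le z^2$ for $|z|\le1$, both processes $\exp(\pm p\mathcal N-p^2\langle\mathcal N\rangle)$ are supermartingales. Thus $(p|\mathcal N|-p^2\langle\mathcal N\rangle)^+$ has tail at most $2e^{-z}$, and hence $p$-norm at most $2p$. With (11), this yields
$$\|\mathcal N\|_p\le p\|\langle\mathcal N\rangle\|_p+2\le\mathcal K/4+2.$$

Next, $PVP=L^{-1}$ and $\nabla_eL^{-1}\nabla_e^\top\le1/g_e$. So $|V^{1/2}a_e|^2\le\eta^2/\alpha_e\le\eta^2m^2$, and (12) gives $\|\mathcal D\|_p\le\mathcal K/8$. Since $|\mathcal E|^{1/p}\le2$,
$$\mathcal K\le1+2(3\mathcal K/8+2).$$
Therefore $\mathcal K\le20$.

**Step 4: Backlog.** Let $a$ be the $t$th unit vector. Then $v\le4p\Psi^2(\ell^t)^2$ by Lemma EC.2, and $|V^{1/2}a|\le\sqrt m\,\ell^t$. By (11), (12) and $p\le2m$,
$$\|\tilde Z^t(\tau)\|_2\le C\sqrt p\,\Psi\ell^t.$$
Similarly, the martingale part of $\tilde Y^t(\tau)$ has second moment at most $2p\mathcal K$. Its drift part has norm at most $2\epsilon\mathcal Kp/b^t\le C$. Hence
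$$\mathbb E'\!\int_0^H|Q^t|\,ds\le\int_0^H\|\tilde Y^t+\tilde Z^t\|_2\,\|\Theta\|_2\,d\tau\le CH\sqrt p\,(1+\Psi)\ell^t.$$

**Step 5: The limit rule.** Compare $Q(H)$ with its average over $[H-\sqrt H,H]$. Step 4 and the bounded jump rates give $\mathbb E'|Q(H)|=O(\sqrt H)$.

Let $\bar y$ and $\bar\sigma$ be the expected time averages of $\theta y$ and $\sigma$ over $[0,H]$. Step 1 gives $\|L\bar y\|_1\le2\epsilon+o(1)$. Also, $w_e\bar\sigma_e=g_e\nabla_e\bar y$. By Lemma EC.1(b),
$$\sum_ew_e|\bar\sigma_e|\le2m\epsilon+o(1).$$
The average rule over $[0,H]$ is $\pi^t-\sum_u\bar\sigma_{tu}\pi^t\pi^u$. Its expected $\ell_1$ distance from $\pi$ is at most
$$2\sum_ew_e|\bar\sigma_e|+\epsilon\le5m\epsilon+o(1).\qquad∎$$

## EC.4. Proofs for Section 4

**Proof of Theorem 2.** The first inequality is Theorem 1(i). If $(\pi,\ell)$ is feasible in $(\mathcal P_{30D})$, then $(\pi,\ell+(D/m)\mathbf 1)$ is admissible and has $M\le62m$. Theorem 1(ii) gives the second inequality. ∎

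**Proof of Theorem 3.** Let $\hat{\mathbb E}$ be the empirical mean, and let $\hat F_j(\pi)=\hat{\mathbb E}\sum_t\pi^t\hat f_j^t$.

*Construction.* Solve the empirical version of $(\mathcal P_{30D})$. In it, relax the fairness constraints by $\epsilon_0+\epsilon_n$, and relax the capacity and cut constraints by $\epsilon_n$. Let $\hat z$ be its value and $\hat\ell$ an optimal backlog vector.

With $\hat\ell$ fixed, write the relaxed constraints on $\pi$, together with $\hat z-\hat F_0(\pi)\le0$, as $G_i(\pi)\le0$. Let $\hat\pi$ minimize
$$\max_iG_i(\pi)+\tfrac1n\hat{\mathbb E}|\pi(X)|^2$$
on the sample. Then $G_i(\hat\pi)\le1/n\le\epsilon_n$ for all $i$.

By the minimax theorem, $\hat\pi$ also minimizes the same expression with the maximum replaced by some convex combination of the $G_i$. So, at each sample point $x$,
$$\hat\pi(x)=\arg\min_q\ q^\top\Big(\mu+\sum_{j=0}^J\xi_j\hat f_j(x)\Big)+q^\top(\Xi+I/n)\,q. \tag{13}$$
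Here $q$ ranges over probability vectors, $\Xi\succeq0$, and all entries of $\mu$, $\xi$ and $\Xi$ lie in $[-1,1]$. Use (13) to define $\hat\pi$ everywhere.

Run the overlap queuing policy designed for the rule $\hat\pi$, the empirical covariate law, the supply rates $b+2\epsilon_n\mathbf 1$ and the targets $2\hat\ell+(D/m)\mathbf 1$.

*Uniform convergence.* The rules (13) have $O(m^2+J)$ parameters. By strong convexity, they are Lipschitz in these parameters, uniformly in $x$, with a constant polynomial in $n$, $m$ and $J$. Add to this class one fixed rule $\pi^*$ that is $\epsilon_n$-optimal in $(\mathcal P_{30D})$.

Consider the functions $\sum_t\pi^t\hat f_j^t$ and $\sum_{t,u}s_{tu}\pi^t\pi^u$, for $\pi$ in the class, all $j$ and all sign matrices $s$. They take values in $[-1,1]$. Apply Hoeffding's inequality with a union bound over a $1/n$-net of the class. With probability at least $1-\beta$, all their empirical means are within $\epsilon_n$ of their expectations. In particular, every rule in the class has
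$$\sum_{t,u}\big|\hat{\mathbb E}[\pi^t\pi^u]-\mathbb E[\pi^t\pi^u]\big|\le\epsilon_n.$$
This also controls the means of $\pi^t$ and $(\pi^S)^2$.

On this event $\pi^*$ is feasible in the relaxed empirical program. Therefore
$$F_0(\hat\pi)\ge z(30D)-2\epsilon_0-4\epsilon_n,\qquad F_j(\hat\pi)\le2\epsilon_0+3\epsilon_n\quad(j\ge1).$$

*Deployment.* In the design model the capacity constraints hold, and $\kappa(S)\ge b(S)/\hat\ell(S)$. Since $2\epsilon_n\le b_{\min}$, the design pair is admissible. Its targets sum to at most $61D$, and $M\le122m$.

The true model differs from the design model by $\epsilon\le3m\epsilon_n$. For $c$ small enough, this meets the hypothesis of Proposition 2. Propositions 2 and 3 then give the backlog bound and $\mathbb E\|\tilde\pi-\hat\pi\|_1\le15m^2\epsilon_n$. Since $|f_j^t|\le1$ and $z(30D)\ge z^{\rm all}(D)$, the theorem follows. ∎
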